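# A Short Proof of Subsumption by Auxiliary Cutsets in Linear Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumor, Cinelli and Bareinboim (2020) showed that their ACID algorithm finds every coefficient of a linear causal model that instrumental cutsets, conditional auxiliary variables or quasi-AV sets can find. We give a short proof, based on one exchange argument for minimum cuts and one reachability search. We also reprove strictness and, after a small repair to the choice of candidate instruments, soundness and polynomial running time.

## 1. Introduction

A regression coefficient measures association, and it is a causal effect only under further assumptions. A linear structural causal model records such assumptions as zeros in the system $X=\Lambda^TX+\epsilon$ and in the covariance matrix $\Omega$ of the errors. The identification problem asks which direct effects $\lambda_{xy}$ are determined, for generic parameters, by the covariance matrix $\Sigma$ of $X$.

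The best known complete method takes exponential time (Dörfler et al., 2024), although tree-shaped models have an efficient complete criterion (Van der Zander, 2026). For general graphs, one relies on sufficient criteria that extend the instrumental variable (Wright, 1928).

One family of criteria is based on flows. It includes the half-trek criterion (Foygel et al., 2012) and instrumental cutsets (IC) (Kumor et al., 2019). A second family allows conditioning. It includes generalized instrumental sets (Brito & Pearl, 2002), conditional auxiliary variables (cAV) and quasi-AV sets (qAVS) (Chen et al., 2017).

The main theorem of Kumor et al. (2020, Theorem 3.5) says that their ACID algorithm subsumes IC, cAV and qAVS. Their proof, the only one we know of, passes through more than a dozen intermediate results. It assembles instruments from three separately justified families, and verifies a cut by recursion over these families. It does so once for single instruments and again for sets.

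Our contributions are:

- We prove the theorem with three lemmas and a corollary. The instruments for a conditional criterion are just the source nodes reached by the usual d-separation search. One construction covers both cAV and qAVS, and its cut is verified by inspecting a single edge. The outside facts used are Menger's theorem, the existence of a closest minimum cut, and the correctness of that search.
- We prove strictness with a five-vertex example. We also prove soundness and polynomial running time after a small repair to ACID. The subsumption theorem holds with or without the repair.

Several ideas are borrowed. Lemma 3.1 is a pushing argument of the kind used for important separators (Marx, 2006; Kratsch & Wahlström, 2012), and replaces Theorem A.1 and Corollary A.2 of Kumor et al. (2020). Lemma 3.2 is a form of their Theorem A.4, which builds on Tian (2005). Putting conditioned vertices into the cut, as instruments for themselves, is also their idea. We assume none of their results.

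## 2. Preliminaries

Let $G=(V,D,B)$ be an acyclic mixed graph on $n$ vertices. Each vertex is a variable $v=\sum_{p\in Pa(v)}\lambda_{pv}p+\epsilon_v$, and distinct errors are uncorrelated unless a bidirected edge joins their vertices. Every vertex is its own ancestor and descendant. We write $N(v)=\{v\}\cup Sib(v)$. Subtracting known terms $\lambda_{pv}p$ from $v$ gives the *auxiliary variable* (AV) $v^*$.

A path of $G$ is *active* given $W$ if its colliders are ancestors of $W$ and its other vertices, endpoints included, lie outside $W$. Two vertices are *d-separated* if no active path joins them. A *trek* is a path without colliders.

### 2.1. Flow Graphs & Cuts

In the directed graphs below, paths are directed and may consist of one node. Disjoint paths share no node. A set $C$ *cuts* $Z$ from $T$ if every path from $Z$ to $T$ meets $C$, possibly at an endpoint.

**Fact 2.1** (Menger's theorem; Picard & Queyranne, 1980). *The minimum size of a cut between $Z$ and $T$ equals the maximum number of disjoint paths from $Z$ to $T$. There is a unique min-cut, called **closest**, that cuts every min-cut from $T$. One max-flow computation finds it.*

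The *half-flow graph* $G_{hf}$ has *source nodes* $V$ and *sink nodes* $V'=\{u':u\in V\}$. Its edges are $u\to s'$ for $s\in N(u)$, and $a'\to b'$ for $a\to b\in D$. Paths and cuts refer to $G_{hf}$ unless another graph is named.

For $W\subseteq V$, the graph $F(G,W)$ has the same nodes and these edges:

- $u\to s'$ for $s\in N(u)$;
- $b\to a$ and $a'\to b'$ for each $a\to b\in D$ with $a\notin W$;
- $w'\to w$ for $w\in W$.

**Fact 2.2** (Bayes-ball; Shachter, 1998). *Vertices $z,u\notin W$ are joined by a path active given $W$ if and only if $u'$ is reachable from $z$ in $F(G,W)$.*

Here a bidirected edge is read as a latent common parent. A trek avoiding $W$ gives a path of $F(G,W)$ through the source nodes of its left side and the sink nodes of its right side. Treks have *no sided intersection* when these paths are disjoint.

### 2.2. The ACID Algorithm

ACID marks edges as identified. Let $P(v)$ be the set of parents of $v$ whose edges into $v$ are unmarked. ACID also keeps a set $U(v)$ of *unremoved ancestors*: those whose errors remain in $v$ after the marked edges and the partial effects of a cutset are subtracted. For $A\subseteq V$, put

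$$A^\circ=\{z\in A: U(z)\subseteq A\}.$$

Call $A$ **closed** if $U(z)\subseteq A$ for all $z\in A$. Then $A^\circ$ contains every closed subset of $A$.

Given a cut $C$, delete all edges entering $C$. A *match-block* is a pair $C_m\subseteq C$, $T_m\subseteq P(v)'$ of equal size, joined by that many disjoint paths, such that every node of $P(v)'$ reachable from $C_m$ lies in $T_m$. The largest match-block contains all the others and is found with $O(n)$ max-flows (Kumor et al., 2019, Section 3).

The following is the graphical content of Algorithms 1, 2 and 4 of Kumor et al. (2020).

> **Algorithm 1 (ACID).** Start with no marks and $U(v)=An(v)$. Sweep through $V$ in topological order until a sweep changes nothing, and return the marked edges. A *visit* to $v$ has four steps.
>
> 1. Set $Z\leftarrow(V\setminus N(v))^\circ$. These are the *candidates*.
> 2. Let $C$ be the closest min-cut between $Z$ and $P(v)'$. Mark $x\to v$ whenever $x'\in T_m$ for a match-block $(C_m,T_m)$.
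> 3. Recompute $C$ for the updated $P(v)$. While $C$ contains a source node, set $Z\leftarrow Z\cap(V\setminus C)^\circ$ and recompute $C$.
> 4. Set $U(v)\leftarrow\{v\}\cup\{u:\text{some path from }u'\text{ to }P(v)'\text{ avoids }C\}$.

**Example 2.1.** Take the vertices $t,c,a,b,y$, in this order, with edges

$$c\to a,\quad c\to b,\quad a\to b,\quad a\to y,\quad b\to y,$$
$$t\leftrightarrow c,\quad t\leftrightarrow y,\quad c\leftrightarrow y,\quad c\leftrightarrow b,\quad a\leftrightarrow b.$$

The visit to $a$ marks $c\to a$ and gives $U(a)=\{a\}$. At $b$ we have $Z=\{t\}$ and $C=\{c'\}$, so $U(b)=\{a,b\}$. At $y$ we have $Z=\{a,b\}$ and $C=\{a',b'\}$, so both edges into $y$ are marked.

### 2.3. Identification Criteria

Each criterion may use a set $K$ of known edges.

**Definition 2.1** (Kumor et al., 2019). *Form $G_{aux}$ from $G_{hf}$ by adding a node $\hat u$ and an edge $\hat u\to u$ for each $u\in V$. For each $a\to b\in D$, add $\hat b\to\hat a$ if the edge is in $K$, and $b\to\hat a$ otherwise. An **IC** for $x\to y$ consists of $I\subseteq V\cup\hat V$ and $J\subseteq Pa(y)\setminus\{x\}$, with $|I|=|J|+1$, such that in $G_{aux}$:*

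1. *there are $|I|$ disjoint paths from $I$ to $J'\cup\{x'\}$;*
2. *after deleting $x'\to y'$ and each $p'\to y'$ with $p\to y\in K$, there are at most $|J|$ disjoint paths from $I$ to $J'\cup\{y'\}$;*
3. *no source node in $N(y)$ is reachable from $I$.*

Here $\hat u$ stands for the variable $u$, and the source node $u$ for its AV.

**Definition 2.2** (Chen et al., 2017). *Let $E=\{x_1\to y,\dots,x_k\to y\}$, and take triples $(z_i,W_i,p_i)$ for $1\le i\le k$. Obtain $G_i$ from $G$ by deleting $E$ and the edges of $K$ into $y$. If $W_i$ contains no descendant of $z_i$, edges of $K$ into $z_i$ may also be deleted. Suppose that, for each $i$:*

1. *$W_i$ contains no descendant of $y$, and d-separates $z_i$ from $y$ in $G_i$;*
2. *$p_i$ is a path of $G_i$ from $z_i$ to $x_i$ that is active given $W_i$.*

*The triples form a **cAV** for $E$ if $k=1$. They form a **qAVS** for $E$ if the $p_i$ are treks with no sided intersection.*

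Allowing $p_i$ to use deleted edges into $y$ would add nothing. An active path through $y$ must descend from $y$ to an endpoint, which acyclicity and condition 1 forbid.

## 3. Subsumption with Bottlenecks

We first describe a certificate to which both steps 2 and 3 of ACID respond. We use it to find closed sets of instruments, and then show that each criterion supplies such a certificate. The proofs are in Appendix A.1.

### 3.1. Sliding a cut onto a bottleneck

In Example 2.1, all paths from $t$ to the parents of $b$ pass through $c'$. The next definition describes this situation. It relaxes the partial-effect instrumental sets of Kumor et al. (2020).

**Definition 3.1.** *A set $L$ of sink nodes is a **bottleneck** for $Y\subseteq V$ at $v$ if $L$ cuts $Y$ from $P(v)'$ and there are $|L|$ disjoint paths from $Y$ to $L$. It **isolates** $x\in P(v)$ if $x'\in L$ and $L\setminus\{x'\}$ cuts $Y$ from $P(v)'\setminus\{x'\}$.*

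ACID works with all candidates at once. It still respects the bottlenecks of every subset.

**Lemma 3.1.** *If $L$ is a bottleneck at $v$ for some $Y\subseteq Z$, then the closest min-cut $C$ between $Z$ and $P(v)'$ cuts $L$ from $P(v)'$.*

**Corollary 3.1.** *During a visit to $v$, let $L$ be a bottleneck for $Y$ at $v$.*

*(a) If $Y$ consists of candidates and $L$ isolates $x$, then step 2 marks $x\to v$.*

*(b) If $Y$ is closed and avoids $N(v)$, then the final cut of step 3 cuts $L$ from $P(v)'$.*

### 3.2. Closed sets of instruments

Let the sweeps continue forever. This does not affect the output, because once a sweep changes nothing, no later sweep does. Marks are never removed, so from some time on the sets $P(v)$ are constant.

For the rest of Section 3, marks and $P(v)$ have these final values, and *eventually* means at all sufficiently late times. Call $A\subseteq V$ **$P$-ancestral** if $An(P(a))\subseteq A$ for every $a\in A$.

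**Lemma 3.2.** *If a $P$-ancestral set $A$ is split into two parts with no bidirected edge between them, then both parts are eventually closed. A part may be empty.*

### 3.3. Bottlenecks from the criteria

Consider the graph $z\to w\to y\leftarrow x$ with $w\leftrightarrow x\leftrightarrow y$. Here $z$ is an instrument for $x\to y$ given $w$. The search of Fact 2.2 follows

$$z\to z'\to w'\to w\to x'$$

and reaches the source nodes $z$ and $w$. Breaking this path at $w'\to w$ leaves two disjoint paths of $G_{hf}$. Their endpoints $\{w',x'\}$ form a bottleneck for $\{z,w\}$ that isolates $x$. The same recipe works in general.

**Lemma 3.3.** *Let $K$ consist of marked edges, and let $x\in P(y)$. If an IC, cAV or qAVS yields $x\to y$ from $K$, then there is an eventually closed set $S$ avoiding $N(y)$, and a subset of $S$ with a bottleneck at $y$ that isolates $x$.*

Together with Corollary 3.1(a), this gives the theorem of Kumor et al. (2020), even when the criteria are mixed.

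**Theorem 3.1.** *ACID marks every edge obtained by repeated use of IC, cAV and qAVS, in any order, starting with no known edges.*

## 4. Soundness, running time and strictness

The formulas that ACID produces for marked edges rely on the candidate set being closed, which is Theorem 3.4 of Kumor et al. (2020). This can fail in the middle of a sweep.

Take the order $w,c,a,z,v,y$ and the directed edges $w\to z$, $c\to a\to v\to y$ and $c\to v$. Let bidirected edges join $c$ to $a,z,v,y$, and $w$ to $a,v$. The first sweep gives $U(a)=\{a,c\}$, then $U(z)=\{z\}$, then $U(v)=\{v,a\}$. At the visit to $y$, the vertex $v$ is a candidate but $a$ is not.

The repair is to iterate the operation $\circ$, so that $A^\circ$ means the largest closed subset of $A$. This changes nothing when one application already gives a closed set. Section 3 needs only that $A^\circ\subseteq A$ contains every closed subset of $A$, so Theorem 3.1 holds for both versions. We claim the next result only for the repaired one.

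**Theorem 4.1.** *With this repair, ACID runs in polynomial time, and the coefficient of every marked edge is a rational function of $\Sigma$.*

For both versions, the subsumption is strict.

**Theorem 4.2.** *In Example 2.1, repeated use of IC, cAV and qAVS yields neither edge into $y$.*

## 5. Conclusion

A closest min-cut lies beyond the bottlenecks of every subset of its sources, so ACID needs no search over subsets. A conditioning set determines, by reachability, a closed set of instruments and a bottleneck for it, so ACID needs no search over conditioning sets. These two observations give the subsumption theorem.

## A. Appendix

Section A.1 contains the whole proof of the subsumption theorem. Section A.2 proves the results of Section 4.

### A.1. Bottlenecks

**Proof of Lemma 3.1.** Write $P'=P(v)'$, and fix disjoint paths $\pi_\ell$ from $Y$ to the nodes $\ell\in L$. Form $\tilde C$ from $C$ by sliding each node that lies on some $\pi_\ell$ forward to $\ell$. Then $|\tilde C|\le|C|$.

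Let $\rho$ be a path that ends in $P'$ and meets one of these paths. Let $g$, lying on $\pi_\ell$, be the last node where it does so. Then $g=\ell$, since otherwise following $\pi_\ell$ to $g$ and continuing along $\rho$ would lead from $Y$ to $P'$ while avoiding $L$. Now $\pi_\ell$ followed by the rest of $\rho$ meets $C$. If it does so on $\pi_\ell$, then $\ell\in\tilde C$. Otherwise it does so at an unmoved node of $\rho$. Either way, $\rho$ meets $\tilde C$.

In particular, $\tilde C$ cuts $L$ from $P'$. It also cuts $Z$ from $P'$, because a path from $Z$ to $P'$ that misses every $\pi_\ell$ meets $C$ at an unmoved node. So $\tilde C$ is a min-cut, and $C$ cuts it from $P'$. Hence $C$ cuts $L$ from $P'$. □

**Proof of Corollary 3.1.** (a) Lemma 3.1, applied to the one-node path $x'$, gives $x'\in C$. The node $x'$ is reached from $Y$ by a path avoiding the rest of $L$. So any path from $x'$ to another node of $P(v)'$ meets $L\setminus\{x'\}$, and by Lemma 3.1 it meets $C$ after leaving $x'$. Thus $(\{x'\},\{x'\})$ is a match-block.

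(b) At the start of step 3, $Y\subseteq Z$. While this holds, every path from $Y$ to $P(v)'$ meets $L$, and by Lemma 3.1 it meets $C$ at a sink node. Source nodes have no incoming edges, so a member of $Y$ in $C$ would be redundant. Hence $Y$ avoids the min-cut $C$ and, being closed, stays in $Z$. Lemma 3.1 therefore applies to the final cut. □

**Proof of Lemma 3.2.** Use induction on $|A|$, the empty case being trivial. Let $v$ be the topologically last vertex of $A$, let $S$ be its part, and let $Y$ be the other part. The set $A\setminus\{v\}$ is $P$-ancestral, so $S\setminus\{v\}$ and $Y$ are eventually closed. Also, $Y$ avoids $N(v)$.

If a path from $Y$ to $P(v)'$ starts with $u\to s'$, then $s\in N(u)$ and $s\in An(P(v))\subseteq A$, so $s\in Y$. Together with the paths $u\to u'$, this makes $Y'$ a bottleneck for $Y$ at $v$. By Corollary 3.1(b), every sufficiently late visit to $v$ gives $U(v)\cap Y=\emptyset$. It also gives $U(v)\subseteq\{v\}\cup An(P(v))\subseteq A$. Hence $U(v)\subseteq S$. □

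**Proof of Lemma 3.3 for IC.** Let $S$ be the set of source nodes reachable from $I$ in $G_{aux}$. It avoids $N(y)$ by condition 3. It is $P$-ancestral because the edges of $K$ are marked, so it is eventually closed by Lemma 3.2.

Condition 2 and Menger's theorem give a set $L_0$ of at most $|J|$ nodes that cuts $I$ from $J'\cup\{y'\}$ after the stated deletions. The paths of condition 1 avoid $y'$ by acyclicity. So $L_0$ consists of exactly one node from each of the $|J|$ paths into $J'$. In particular $y'\notin L_0$, and therefore $L_0$ cuts $I$ from $P(y)'\setminus\{x'\}$ in $G_{aux}$.

Keep the path to $x'$ and those paths whose node in $L_0$ is a sink. Let $Y\subseteq S$ consist of their last source nodes. Their segments from $Y$ are disjoint paths of $G_{hf}$ onto $L=(L_0\cap V')\cup\{x'\}$. Each node of $Y$ is reached from $I$ without meeting $L_0$, so $L\setminus\{x'\}$ cuts $Y$ from $P(y)'\setminus\{x'\}$ in $G_{hf}$. Thus $L$ is a bottleneck for $Y$ that isolates $x$. □

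**Proof of Lemma 3.3 for cAV and qAVS.** Put $F_i=F(G_i,W_i)$. By Section 2.1, under either criterion we may take the $p_i$ to be pairwise disjoint paths, with $p_i$ running from $z_i$ to $x_i'$ in $F_i$. Define

$$S_i=\{u\in V: z_i\text{ reaches }u\text{ in }F_i\},\qquad T_i=\{u\in V: z_i\text{ reaches }u'\text{ in }F_i\}.$$

Then $N(s)\subseteq T_i$ for all $s\in S_i$, and $y\notin T_i$ by Fact 2.2. Put $S=\bigcup_iS_i$, $T=\bigcup_iT_i$, $X=\{x_1,\dots,x_k\}$, and

$$M=\{t\in T:\ t\in W_i\text{ for every }i\text{ with }t\in T_i\}.$$

The set $S$ avoids $N(y)$, and $M\subseteq S$. Also $M\cap X=\emptyset$, since $x_i\in T_i\setminus W_i$. The following three claims show that $S$ is as required, with bottleneck $M'\cup X'$.

*1. The set $S$ is eventually closed.* Let $A_i$ be the set of ancestors of $W_i\cup\{z_i\}$ in $G_i$. Condition 1 gives $y\notin A_i$. So a deleted edge entering $A_i$ is a marked edge into $z_i$, and if there is one, $z_i$ has no proper descendant in $A_i$. Hence $A_i$ is $P$-ancestral.

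In $F_i$, a source node outside $W_i$ is entered only from the source node of a child, so $S_i\subseteq A_i$. Conversely, let $t\in T_i\cap A_i$. Follow a directed path of $G_i$ from $t$ to its first vertex $w$ in $W_i\cup\{z_i\}$. Descending this path in the sink nodes reaches $w'$, so $w\in S_i$. Climbing back in the source nodes gives $t\in S_i$.

Every sibling of a member of $S_i$ lies in $T_i$, so no bidirected edge joins $S_i$ to $A_i\setminus S_i$. By Lemma 3.2, each $S_i$ is eventually closed, and so is their union.

*2. The set $M'$ cuts $S$ from $P(y)'\setminus X'$.* Take a path from $S$ to $q'$, where $q\in P(y)\setminus X$, and append $q'\to y'$. Its second node is in $T'$ and its last is not. So it has an edge $t'\to u'$ with $t\in T$ and $u\notin T$.

The edge $t\to u$ belongs to every $G_i$. Indeed, $u\ne z_i$ because $z_i\in T$, and if $u=y$, the edge is $q\to y$, which is in neither $E$ nor $K$. So $t\in T_i\setminus W_i$ would force $u\in T_i$. Hence $t\in M$.

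*3. There are disjoint paths from $S$ onto $M'\cup X'$.* Delete from the $p_i$ all edges that enter source nodes. This leaves disjoint paths of $G_{hf}$ from $S$ to every $x_i'$, and to every $w'$ at which some $p_i$ takes the edge $w'\to w$.

Let $m\in M$. If no $p_i$ contains $m$ or $m'$, add the path $m\to m'$. If $p_i$ contains one of them, then $m\in T_i$, so $m\in W_i$ and $m\ne z_i,x_i$. In $F_i$, the edge $m'\to m$ is the only edge leaving $m'$ and the only edge entering $m$. Thus $p_i$ takes it, and one of our paths already ends at $m'$. □

**Proof of Theorem 3.1.** Suppose not, and consider the first application of a criterion that yields an edge $x\to y$ which ACID never marks. Then $x\in P(y)$, and the edges of $K$ are all marked. The set $S$ of Lemma 3.3 consists of candidates at every sufficiently late visit to $y$. By Corollary 3.1(a), such a visit marks $x\to y$, a contradiction. □

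### A.2. Soundness, Running Time and Strictness

The trek separation theorem states that the generic rank of $\Sigma_{Y,X}$ is the maximum number of treks from $Y$ to $X$ with no sided intersection (Sullivant et al., 2010; Draisma et al., 2013). Apply it after making each $\epsilon_u$ a new parent of $u$ that takes over the bidirected edges of $u$. Coefficients on the new edges only rescale $\Omega$ and the rows. For $Y,X\subseteq V$, this gives

$$\operatorname{rank}\big(\sigma_{\epsilon_u x}\big)_{u\in Y,\,x\in X}=\text{the size of a min-cut between }Y\text{ and }X'\text{ in }G_{hf}.\tag{1}$$

**Proof of Theorem 4.1.** With the repair, $Z$ is closed throughout steps 1–3.

*Running time.* We show by induction over the visits that $U(v)$ never gains an element. This is clear at the first visit to $v$. At a later visit, let $Y$ and $L$ be the final $Z$ and $C$ of the previous visit to $v$. By induction, $Y$ is still closed. By Menger's theorem, $L$ was a bottleneck for $Y$, and it remains one because $P(v)$ can only shrink. By Corollary 3.1(b), a path to $P(v)'$ that avoids the new cut also avoids $L$, as required.

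Every sweep but the last therefore marks an edge or shrinks some $U(v)$. There are $O(n^2)$ sweeps, and each visit uses $O(n)$ max-flows.

*Soundness.* Call a coefficient *known* if it is a rational function of $\Sigma$. Call a linear combination of observed variables known if its coefficients are. We maintain that marked coefficients are known, and that each vertex has a known combination

$$v^\dagger\in\epsilon_v+\operatorname{span}\{\epsilon_u:u\in U(v)\setminus\{v\}\}.$$

Initially $v^\dagger=v$. For closed $Z$, the families $(z^\dagger)_{z\in Z}$ and $(\epsilon_z)_{z\in Z}$ differ by a unitriangular transformation. So (1) holds with the rows $z^\dagger$.

In step 2, the AV $v^*=\epsilon_v+\sum_{p\in P(v)}\lambda_{pv}p$ is known. Since $Z$ avoids $N(v)$,

$$\sigma_{z^\dagger v^*}=\sum_{p\in P(v)}\lambda_{pv}\,\sigma_{z^\dagger p}\qquad(z\in Z).$$

This system has rank $|C|$. Suppose $x'\in T_m$ for a match-block. Looking at the last node of $C$ on a path shows that $(C\setminus C_m)\cup(T_m\setminus\{x'\})$ cuts $Z$ from $P(v)'\setminus\{x'\}$. This cut has fewer than $|C|$ nodes, so deleting column $x$ lowers the rank. The system therefore determines $\lambda_{xv}$.

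After step 3, take the updated $v^*$, and repeatedly replace each variable $u$ with $u'\notin C$ by its structural equation. This gives

$$v^*=\sum_{c'\in C}\delta_c\,c+v^\dagger,$$

where $v^\dagger$ has the required form for the new $U(v)$. For $z\in Z$, the set $N(z)$ avoids $U(v)$, because $z\notin N(v)$ and $C$ cuts $Z$ from $P(v)'$. Hence $\sigma_{z^\dagger v^*}=\sum_{c'\in C}\delta_c\,\sigma_{z^\dagger c}$ for all $z\in Z$. There are $|C|$ disjoint paths from $Z$ to $C$, so this system has full column rank by (1). Thus every $\delta_c$ is known, and so is $v^\dagger$. □

**Proof of Theorem 4.2.** For every real $s$,

$$b=(\lambda_{cb}+s\lambda_{ca})\,c+(\lambda_{ab}-s)\,a+(\epsilon_b+s\epsilon_a),$$

and the new error is uncorrelated with $\epsilon_t$ and $\epsilon_y$. So neither edge into $b$ is identifiable, and by Theorems 3.1 and 4.1 no criterion yields either. Until an edge into $y$ is found, we therefore have $K\subseteq\{c\to a\}$.

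For an IC, condition 3 leaves only $I=\{a\}$ and $J=\emptyset$. Condition 2 then fails, because one of the paths $a\to a'\to y'$ and $a\to b'\to y'$ survives.

For a cAV or qAVS, the siblings $t$ and $c$ of $y$ cannot be instruments. Neither can $b$, because one of $b\leftarrow c\leftrightarrow y$ and $b\leftrightarrow c\leftrightarrow y$ is active. So $k=1$ and $z_1=a$. Separating $a$ from $y$ forces $x_1=a$ and $b\in W_1$. But then $a\to b$, followed by one of those two paths, is active, a contradiction. □
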